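\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[A penalized amplitude model]{The global landscape of phase retrieval:\\ three critical points from $2.48\,n$ measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of $x\in\R^n$ from $m$ Gaussian magnitudes $y_j=|a_j\cdot x|$. Cai, Huang, Li and Wang showed that their perturbed amplitude models have no spurious local minimizers when $m\ge Cn$, with $C$ large and unspecified. We add to their smooth model two penalties that vanish at the solution. Whenever $m\ge\alpha n$ with $\alpha>(2-2\sqrt{2/\pi})^{-1}=2.4738\ldots$, the resulting loss has, with exponentially high probability, exactly three critical points: the minimizers $\pm x$ and a nondegenerate saddle at the origin. Gradient descent with a constant step and a random start then reaches accuracy $\varepsilon$ in $O(\log m+\log(1/\varepsilon))$ iterations. The same rate holds for the unpenalized model when $m\ge Cn$.
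\end{abstract}
\maketitle

\section{Introduction}
\subsection{Background}
In real phase retrieval one observes
\[
y_j=|a_j\cdot x|,\qquad j=1,\dots,m,
\]
and seeks $x\in\R^n$ up to sign. We take the $a_j$ to be independent standard Gaussian vectors. The classical non-convex methods, such as Wirtinger flow \cite{WF}, compute a spectral estimate and refine it by local descent. One can avoid the first stage by choosing a loss whose only local minimizers are $\pm x$. Cai, Huang, Li and Wang \cite{PAM} proposed two such losses. The smooth one (PAM2) is
\begin{equation}\label{pam}
f(u)=\frac1m\sum_{j=1}^m\Bigl(\sqrt{\beta|u|^2+(a_j\cdot u)^2+y_j^2}-\sqrt{\beta|u|^2+2y_j^2}\Bigr)^2,\qquad\beta>0.
\end{equation}
They proved that, for $m\ge C(\beta)n$ and with probability $1-e^{-cm}$, the Hessian has a negative eigenvalue at every critical point other than $\pm x$.

\subsection{Prior work and connections}
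For the quartic intensity loss with complex data, Sun, Qu and Wright \cite{SQW} obtained a benign landscape from $O(n\log^3n)$ measurements, and \cite{Nearly} reduced this to $O(n\log n)$. The order $O(n)$ is reached by the modified losses of \cite{LCW,SAF,PAM,QIM} and by overparametrized amplitude losses \cite{McRae}. In all these results the ratio $m/n$ must exceed an unspecified constant. Moreover, the absence of spurious minimizers does not by itself make gradient descent fast \cite{Du}. This leaves the following question.

\emph{Can a smooth loss have a benign landscape at a small, explicit ratio $m/n$, and can gradient descent minimize it quickly from a random start?}

The explicit ratios that we know of concern other properties or are not rigorous. Dhifallah, Thrampoulidis and Lu \cite{DTL} showed that maximizing $|u|$ \emph{globally} over the polytope $\{u:|a_j\cdot u|\le y_j\text{ for all }j\}$ recovers $x$ above the ratio $\pi/(\pi-2)\approx2.752$. Maillard, Bonnaire and Biroli \cite{MBB} computed trivialization thresholds for a quotient loss by the Kac--Rice method, numerically and at the level of rigor of theoretical physics. Montanari and Saeed \cite{MS} developed a rigorous Kac--Rice theory for a weaker notion of trivialization. Chen, Shen and Xu \cite{CSX} proved that randomly initialized approximate message passing reaches any fixed accuracy above a ratio of about $1.13$. That ratio is lower than ours, but the algorithm is not descent on a fixed loss and the result is not about a landscape.

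For randomly initialized gradient descent, Chen, Chi, Fan and Ma \cite{CCFM} proved a logarithmic iteration count with $n\,\mathrm{polylog}(n)$ measurements. Kova\v cevi\'c, Ji, Wu, Soltanolkotabi and Mondelli \cite{KJW} obtained it for a truncated loss and a small initialization, with $Cn$ measurements and $C$ again unspecified.

\subsection{Our contributions}
We answer the question with the loss
\[
F=f+\lambda_1W+\lambda_2B,
\]
defined in \eqref{pq}--\eqref{F}. The term $B$ is a convex penalty for leaving the polytope above, and $W$ is an elementary function of two quadratic forms built from the data. A gradient of $F$ costs two matrix-vector products, as does a gradient of $f$. Set
\[
\alpha_*=\frac1{2-2\sqrt{2/\pi}}=2.4738\ldots
\]

\begin{thm}[Informal]
Let $0<\beta\le1/6$, $\alpha>\alpha_*$ and $m\ge\alpha n$. With probability at least $1-Ce^{-cm}$, the only critical points of $F$ are $x$, $-x$ and $0$. The loss is strongly convex near $\pm x$, and the origin is a nondegenerate saddle of index one.
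\end{thm}

Besides the explicit ratio, the conclusion is stronger than that of \cite{PAM}. By the mountain pass theorem, a smooth coercive function with two strict minimizers has at least three critical points, so three is the minimum. The even function $f$ has a strict local maximum at $0$, and hence at least $2n+1$ critical points \cite{Clark}.

\begin{thm}[Informal]
Under the same assumptions, gradient descent on $F$ with a small constant step, started from a Gaussian vector, reaches accuracy $\varepsilon$ in $O(\log m+\log(1/\varepsilon))$ iterations with probability $1-O(m^{-10})$. The same is true of the original loss $f$, for every $\beta>0$, when $m\ge C(\beta)n$.
\end{thm}

We also show that $\alpha_*$ is the exact limit of our approach, which makes the origin a saddle on every plane through $x$.

\begin{rem}
The ratio $\alpha_*$ is proved for $F$ and not for $f$. The parameters of $F$ depend only on $(\alpha,\beta)$. We have not optimized them and make no claim about practical running times.
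\end{rem}

\begin{rem}
Several ingredients come from earlier work. Lemma \ref{compare} is a version of the Wasserstein bound of Montanari and Zhou \cite{MZ}, which rests on Gordon's inequality \cite{Gordon}. The polytope is that of PhaseMax \cite{BR,GS}, and maximizing a quadratic form over it is the idea of \cite{DTL}. The form $q$ below is a preprocessed spectral matrix in the sense of \cite{MM}. The comparison of two trajectories near a saddle follows Jin et al.\ \cite{Jin}. The new points are the penalty $W$, its monotonicity along rays from $x$, and the analysis of gradient descent from a start that need not be small.
\end{rem}

\subsection{Organization}
Section \ref{S:land} describes the landscape of $F$, Section \ref{S:gd} treats gradient descent, and Section \ref{S:sharp} explains the constant $\alpha_*$. The longer estimates are proved in the appendix.

\subsection{Notations}
We assume $n\ge2$. The matrix $A$ has rows $a_j$, and $|\cdot|$ is the Euclidean norm. Functions of vectors in $\R^m$ act entrywise. For $z\in\R^m$ we put $\av z=\frac1m\sum_jz_j$ and $\|z\|=\av{z^2}^{1/2}$. For matrices, $\|\cdot\|$ is the operator norm. If $q$ is a quadratic form, $q(\cdot,\cdot)$ is its symmetric bilinear form. We write $t_\pm=\max(\pm t,0)$.

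The variables $Y\sim|\mathcal N(0,1)|$ and $Z\sim\mathcal N(0,1)$ are independent, and
\[
\gamma=\E Y=\sqrt{2/\pi},\qquad 1/\alpha_*=2-2\gamma=\E(1-Y)^2 .
\]
The positive constants $c,C$, and those implied by $\lesssim$ and $\gtrsim$, never depend on $m$, $n$ or $x$. ``High probability'' means at least $1-Ce^{-cm}$, so we may always assume that $m$ is large.

\section{The penalized amplitude model}\label{S:land}
We divide $y$ and $x$ by the observed number $\|y\|$, so that $\av{y^2}=1$. Let $\psi(t)=t^2e^{-1/t}$ for $t>0$ and $\psi(t)=0$ for $t\le0$. This function is smooth, convex and nondecreasing, with $\psi''\le2$ and $\psi'''$ bounded. Given $\epsilon,\delta>0$, put $b_j=y_j+\epsilon$ and
\begin{equation}\label{pq}
p(u)=\frac{\av{(Au)^2/b}}{\av{y^2/b}},\qquad q(u)=\av{(Au)^2}-\gamma\,p(u)-(1-\gamma-\delta)|u|^2 .
\end{equation}
Thus $p(x)=1$. Given $\tau,\lambda_1,\lambda_2>0$, put $\Delta=\sqrt{(1-p)^2+\tau^4}$, $R=q/\Delta$ and
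\begin{equation}\label{F}
W(u)=\psi\bigl(1-\tau R(u)\bigr),\qquad B(u)=\frac1m\sum_{j=1}^m\psi\bigl(|a_j\cdot u|-y_j\bigr),\qquad F=f+\lambda_1W+\lambda_2B .
\end{equation}
Finally, define $\alpha_\beta$ by
\[
\frac1{\alpha_\beta}=\E\,\frac{(1+\sqrt2)Y^2}{\beta+(3+\sqrt2)Y^2}.
\]

\begin{thm}\label{main}
Let $\beta>0$ and $\alpha>\max(\alpha_*,\alpha_\beta)$. There are positive constants $\epsilon,\delta,\tau,\lambda_1,\lambda_2,c,C$, depending only on $(\alpha,\beta)$, with the following property. If $x\neq0$ and $m\ge\alpha n$, then with probability at least $1-Ce^{-cm}$ the function $F$ is smooth, even and nonnegative, $F(\pm x)=0$, $\|\nabla^2F\|\le C$ on $\R^n$, and:
\begin{enumerate}
\item $|\nabla F(u)|\ge c\,\dist(u,\{0,x,-x\})$ for every $u\in\R^n$;
\item $\nabla^2F(u)\succeq cI$ whenever $\dist(u,\{\pm x\})\le c$;
\item $\nabla^2F(0)$ has one eigenvalue $\le-1$ and $n-1$ eigenvalues $\ge1$.
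\end{enumerate}
\end{thm}

\begin{rem}
If $\beta\le1/6$, then $\alpha_\beta<\alpha_*$. Indeed, the density of $Y$ is at most $\gamma$, so $\E\frac s{s+Y^2}\le\sqrt{\pi s/2}$. With $s=\beta/(3+\sqrt2)$ this gives $1/\alpha_\beta\ge0.546\,(1-0.244)>0.41>1/\alpha_*$. For the value $\beta=1$ used in the experiments of \cite{PAM}, one has $\alpha_\beta\approx3.17$.
\end{rem}

The plan is to show that at every point other than $0$ and $\pm x$, the loss decreases in the direction of one of these three points. Since $B$ is convex and vanishes at all three, it never increases in such a direction.

Changing the sign of $a_j$ does not alter $F$, so we assume $Ax=y$. The restriction of $A$ to $x^\perp$ is still a standard Gaussian matrix independent of $y$.

\subsection{Gaussian comparison and the forms $p$ and $q$}
The next lemma is the only probabilistic input to Theorem \ref{main}.

\begin{lem}[Comparison]\label{compare}
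Fix $\eta>0$ and let $m\ge\alpha n$. With high probability $\bigl||x|-1\bigr|\le\eta$, and for every unit vector $e\perp x$ there is $g\in\R^m$ such that
\begin{enumerate}
\item $\|Ae-g\|\le\alpha^{-1/2}+\eta$;
\item $\av{g^6}\le16$, and the empirical law of the pairs $(y_j,g_j)$ is within $\eta$ of the law of $(Y,Z)$ in the quadratic Wasserstein distance.
\end{enumerate}
\end{lem}
\begin{proof}See the appendix.\end{proof}

We work on this event. We fix
\[
\epsilon=\min\{1/2000,\ (\alpha_*^{-1}-\alpha^{-1})/4\},
\]
and let $\delta\le\epsilon$ be the small multiple of $\epsilon$ provided by Lemma \ref{endpoint}. The symbol $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in $m$, $n$ and the vectors involved. We take $\eta=\eta(\alpha,\beta)$ small enough for Lemmas \ref{forms}--\ref{local} and \ref{endpoint}.

If $\Psi$ is continuous and $|\Psi(y,g)|\lesssim1+y^2+(1+y)g^2$, then
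\begin{equation}\label{avg}
\av{\Psi(y,g)}=\E\Psi(Y,Z)+o(1).
\end{equation}
This holds uniformly when $\Psi$ depends continuously on a parameter in a compact set. The required uniform integrability follows from Wasserstein convergence and from H\"older's inequality $\av{(yg^2)^{6/5}}\le16^{2/5}$.

We write a general vector as $h=\kappa x+\sigma e$, with $\sigma\ge0$ and $e\perp x$ a unit vector. With $g$ as in the lemma and $|h|\lesssim1$,
\begin{equation}\label{close}
\|Ah-\omega\|^2\le\sigma^2/\alpha+o(1),\qquad\text{where }\omega=\kappa y+\sigma g .
\end{equation}
We call $h\ne0$ \emph{inward} if $\|(Ah)_-\|\le\eta|h|$. For example, $x-u$ is inward for every $u\neq x$ in the polytope.

\begin{lem}[The two forms]\label{forms}
There is an absolute constant $c>0$ such that
\begin{gather}
c|h|\le\|Ah\|\le2|h|,\qquad c|h|^2\le p(h)\le8|h|^2/\epsilon\qquad\text{for all }h,\label{norms}\\
\av{y\,Ah}\ge c|h|,\qquad p(x,h)\ge c|h|\qquad\text{for all inward }h.\label{inward}
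\end{gather}
Moreover $q(x)\gtrsim1$, and $-q(w)\gtrsim|w|^2$ for $w\perp x$. Consequently there is $c_0>0$ such that
\begin{equation}\label{lorentz}
u\cdot x\ge0\ \text{ and }\ q(u)\ge-c_0|u|^2\quad\Longrightarrow\quad q(x,u)\gtrsim|u| .
\end{equation}
\end{lem}
\begin{proof}
Let $|h|=1$. Since $\|\omega\|=1+o(1)$ and $\alpha^{-1/2}<0.64$, \eqref{close} gives $\|Ah\|\le2$ and $\av{\omega Ah}\ge0.35$. Let $\chi$ be the indicator of the indices with $K^{-1}<y_j<K$ and $|g_j|<K$. For a large absolute $K$ we have $\|\omega(1-\chi)\|\le0.05$ by \eqref{avg}, while $|\omega_j\chi_j|\le2K$. Hence
\[
\frac1m\sum_j\chi_j\,|a_j\cdot h|\ge\frac1{8K}.
\]
Also $\frac12\le\av{y^2/b}\le\gamma$ by \eqref{avg}. These facts give \eqref{norms} and \eqref{inward}.

Next, $q(x)=\delta+o(1)$. For a unit vector $e\perp x$ put $z=Ae$. By \eqref{close} and $2zg\le z^2/b+bg^2$,
\[
\av{z^2}\le2\av{zg}-1+\alpha^{-1}+o(1)\le\gamma p(e)+\gamma+\epsilon-1+\alpha^{-1}+o(1).
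\]
Thus $q(e)\le\alpha^{-1}-\alpha_*^{-1}+\epsilon+\delta+o(1)$, which is below a negative constant.

Finally, write $u=\nu x+w$ with $w\perp x$ and $0\le\nu\le2|u|$. For a suitable $c_0$,
\[
2\nu\,q(x,u)=q(u)+\nu^2q(x)-q(w)\ge q(u)+2c_0|u|^2,
\]
and \eqref{lorentz} follows.
\end{proof}

So $\{q>0\}$ is a double cone containing $x$, and $\{p\le1\}$ is an ellipsoid with $x$ on its boundary. The key fact is that a ray from $x$ into the polytope leaves the cone before it leaves the ellipsoid.

\begin{lem}[Rays from $x$]\label{ray}
Let $h$ be inward and $t_1=2p(x,h)/p(h)$, so that $1-p(x-th)=p(h)\,t\,(t_1-t)$. Then $t_1|h|\lesssim1$, the function $t\mapsto q(x-th)$ has a smallest positive zero $t_0$, and $(t_1-t_0)|h|\gtrsim1$.
\end{lem}
\begin{proof}
The point $v=x-t_1h$ has $p(v)=1$. Hence $1\lesssim|v|\lesssim1$ and $t_1|h|\lesssim1$. If $v\cdot x\ge0$, put $v'=v$. Otherwise let $v'$ be the point where the segment $[x,v]$ meets $x^\perp$. Then $-q(v')\gtrsim|v'|^2$, by Lemma \ref{endpoint} in the first case and Lemma \ref{forms} in the second.

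Since $q(x)>0$, the first zero $v_0=x-t_0h$ exists and lies on $[x,v']$. We get $|v'|^2\lesssim q(v_0)-q(v')\lesssim|v_0-v|$. Together with $1\lesssim|v|\le|v'|+|v_0-v|$, this gives $|v_0-v|\gtrsim1$.
\end{proof}

\subsection{Strong convexity near the global minimizers}
At our sampling ratios the Hessian of $f$ is not close to its mean, so we bound it from below directly.

\begin{lem}\label{local}
There is a constant $r_0>0$ such that $\nabla^2f(u)\succeq cI$ for $|u-x|\le r_0$.
\end{lem}
\begin{proof}
Write $f(u)=\av{\ell(Au,\beta|u|^2,y)}$, where
\[
\ell(z,s,y)=P+P'-2\sqrt{PP'},\qquad P=s+z^2+y^2,\qquad P'=s+2y^2\le2P .
\]
For a unit vector $h$,
\[
h^\top\nabla^2f\,h=\av{\ell_{zz}(Ah)^2}+4\beta(u\cdot h)\av{\ell_{zs}Ah}+4\beta^2(u\cdot h)^2\av{\ell_{ss}}+2\beta\av{\ell_s}.
\]
We have $|\partial_z^i\partial_s^l\sqrt P|\lesssim P^{(1-i-2l)/2}$. So for $s\ge\beta/2$, all $(z,s)$-derivatives of $\ell$ of order two or three that involve $z$ are bounded, uniformly in $z$ and $y$. At $z=y$ both $\ell$ and $\ell_z$ vanish for every $s$, and therefore so do $\ell_s,\ell_{ss},\ell_{zs}$. Hence the last three terms are $O(\|Au-y\|)=O(r_0)$.

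The function $k=\frac12\ell_{zz}=1-\sqrt{P'}\,(s+y^2)P^{-3/2}$ takes values in $[1-\sqrt2,1]$. It equals $y^2/(\beta+2y^2)$ at $(z,s)=(y,\beta)$. Since $\alpha>\alpha_\beta$, we can fix $0<V<1+\sqrt2$ such that
\[
\theta(y)=\frac{Vy^2}{\beta+(2+V)y^2}\qquad\text{satisfies}\qquad\E\theta(Y)>1/\alpha .
\]
Then $1+Vk\gtrsim1$, and $Vkt^2+(t-\omega)^2\ge\frac{Vk}{1+Vk}\omega^2$ for all real $t,\omega$. By \eqref{close},
\[
V\av{k(Ah)^2}\ge\Bigl\langle\frac{Vk}{1+Vk}\,\omega^2\Bigr\rangle-\frac{\sigma^2}\alpha-o(1).
\]
The vector $\frac{Vk}{1+Vk}-\theta(y)$ has bounded entries, and its norm $\|\cdot\|$ is $O(r_0)+o(1)$. Replacing the weight by $\theta(y)$ thus costs at most $K(Cr_0+o(1))+C\av{(\omega^2-K)_+}$, for any $K>0$. By \eqref{avg}, this is as small as we wish if $K$ is large and then $r_0,\eta$ are small. What remains is
\[
\av{\theta(y)\omega^2}-\sigma^2/\alpha=\kappa^2\,\E[\theta(Y)Y^2]+\sigma^2\bigl(\E\theta(Y)-1/\alpha\bigr)+o(1)\gtrsim1.\qedhere
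\]
\end{proof}

From now on $\eta$ is fixed. We decrease $r_0$ so that also $q(u)\gtrsim1$ for $|u-x|\le r_0$.

\subsection{Analysis of the regime $B(u)\ll1$}

\begin{thm}[The penalty $W$ near the polytope]\label{near}
There are constants $\tau,r_1,b_0,c_1>0$ such that $W(u)=0$ for $|u-x|\le r_1$, and the following holds whenever $u\ne0$, $u\cdot x\ge0$ and $B(u)\le b_0$.
\begin{enumerate}
\item If $|u-x|\le r_0$, then $\nabla W(u)\cdot(u-x)\ge0$.
\item If $|u-x|>r_0$, then $\nabla W(u)\cdot(u-w)\ge c_1|u|\,|u-w|$ for $w=x$ or for $w=0$.
\end{enumerate}
\end{thm}
\begin{proof}
We take $\tau$ small, and implied constants in this proof do not depend on $\tau$. Put $h=x-u$. For $|h|\le r_0$ we have $q(u)\gtrsim1$ and $\Delta\lesssim|h|+\tau^2$. Hence $\tau R\ge1$ and $W=0$ for $|h|\le r_1$, where $r_1$ is a small constant multiple of $\tau$. Assume now that $|h|\ge r_1$.

Let $z_j=(|a_j\cdot u|-y_j)_+$. The triangle inequality gives $\sqrt{p(u)}\le1+\sqrt{2/\epsilon}\,\|z\|$. Also $\|z\|^2\le\rho^2+e^{1/\rho}B(u)$ for every $\rho>0$. So we can choose $b_0=b_0(\tau)$ such that $B(u)\le b_0$ implies
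\[
\|z\|\le\eta r_1,\qquad p(u)\le1+\tau^4/2 .
\]
In particular $|u|,|h|,\Delta\lesssim1$. Since $(Ah)_-\le z$, the vector $h$ is inward. We have $\nabla W=-\tau\psi'(1-\tau R)\nabla R$ and
\begin{equation}\label{S}
S:=\frac\Delta2\,\nabla R(u)\cdot h=q(u,h)+q(u)\,\frac{(1-p(u))\,p(u,h)}{\Delta^2},\qquad q(u,h)=q(x,u)-q(u).
\end{equation}

\emph{Case 1: $q(u)>0$.} By \eqref{lorentz}, $q(x,u)\gtrsim|u|$. Thus $q>0$ on the segment $[x,u]$, and $1<t_0<t_1$ in Lemma \ref{ray}. That lemma gives $1-1/t_1\ge(t_1-t_0)/t_1\gtrsim1$, so by \eqref{inward}
\begin{equation}\label{gap}
1-p(u)=2p(x,h)(1-1/t_1)\gtrsim|h| .
\end{equation}
Let $S_0=q(u,h)+q(u)p(u,h)/(1-p(u))$. By \eqref{gap} its second term is $O(q(u))$, so
\begin{equation}\label{S01}
S_0\ge c|u|-Cq(u).
\end{equation}
For a second bound, factor $q(x-th)=(t_0-t)(a+a't)$. Here $a=q(x)/t_0>0$, and $a+a'>0$ because $q(u)>0$. Then
\[
\frac{2S_0}{q(u)}=-\frac d{dt}\Big|_{t=1}\log\frac{(t_0-t)(a+a't)}{t\,(t_1-t)}=\frac1{t_0-1}-\frac1{t_1-1}+\frac a{a+a'}\ge\frac a{a+a'} .
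\]
Hence $2S_0\ge q(x)(1-1/t_0)$. On the other hand,
\[
q(u)=q(u)-q(x-t_0h)\lesssim(t_0-1)|h|\lesssim1-1/t_0,
\]
since $t_0|h|\lesssim1$. Therefore $S_0\gtrsim q(u)$, and with \eqref{S01} we obtain $S_0\gtrsim|u|$.

By \eqref{gap}, $\Delta\gtrsim r_1\gtrsim\tau$. So $|S-S_0|\lesssim q(u)\tau^4/\Delta^2\lesssim\tau^2|u|$, and $S\gtrsim|u|$ for small $\tau$. This proves (1), because $q(u)>0$ there. If $|h|>r_0$, then \eqref{gap} gives $R\lesssim1$. Thus $\psi'(1-\tau R)\ge\psi'(1/2)$ for small $\tau$, and (2) holds with $w=x$.

\emph{Case 2: $-c_2\tau^2|u|^2\le q(u)\le0$,} where $c_2$ is a small constant. By \eqref{lorentz}, $q(u,h)\gtrsim|u|$. Since $|1-p|/\Delta^2\le\tau^{-2}$, the second term of $S$ is $O(c_2|u|)$. So $S\gtrsim|u|$. As $\psi'(1-\tau R)\ge\psi'(1)$, (2) holds with $w=x$.

\emph{Case 3: $q(u)<-c_2\tau^2|u|^2$.} By homogeneity of $p$ and $q$,
\[
\nabla R(u)\cdot u=\frac{2q(u)\,(1-p(u)+\tau^4)}{\Delta^3}\le-c\,\tau^6|u|^2 .
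\]
Again $\psi'(1-\tau R)\ge\psi'(1)$, and (2) holds with $w=0$.
\end{proof}

\subsection{The regime $B(u)\gtrsim1$ and completion of the proof}
\begin{proof}[Proof of Theorem \ref{main}]
Fix the constants of Theorem \ref{near}. The functions $f,W,B$ are even and nonnegative, and they vanish at $\pm x$. By Lemma \ref{smooth} they are smooth with bounded Hessians, so $|\nabla f(u)|+|\nabla W(u)|\lesssim|u|$. By symmetry we may assume $u\cdot x\ge0$. Since $B$ is convex and $B(0)=B(x)=0$,
\begin{equation}\label{convex}
\nabla B(u)\cdot(u-w)\ge B(u)\ge0,\qquad w\in\{0,x\}.
\end{equation}

\emph{Step 1: near $x$.} For $|u-x|\le r_1$ we have $F=f+\lambda_2B$, so Lemma \ref{local} gives assertion (2). If $|u-x|\le r_0$ and $B(u)\le b_0$, then Lemma \ref{local}, Theorem \ref{near}(1) and \eqref{convex} give $\nabla F(u)\cdot(u-x)\gtrsim|u-x|^2$.

\emph{Step 2: near the polytope.} Let $|u-x|>r_0$ and $B(u)\le b_0$. Theorem \ref{near}(2) and \eqref{convex} give $|\nabla F(u)|\ge(\lambda_1c_1-C)|u|$. This is at least $|u|$ for large $\lambda_1$, whatever the value of $\lambda_2$.

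\emph{Step 3: the origin.} Almost surely all $y_j$ are positive, so $B$ vanishes near $0$. Also
\[
h^\top\nabla^2W(0)h=-2\tau\psi'(1)(1+\tau^4)^{-1/2}q(h).
\]
By Lemma \ref{forms}, for large $\lambda_1$ the form $\nabla^2F(0)$ is at most $-|h|^2$ on $\R x$ and at least $|h|^2$ on $x^\perp$. The min-max principle gives assertion (3). We now fix $\lambda_1$.

\emph{Step 4: away from the polytope.} Since $\psi(t)\ge(t_+^2-1)/3$, \eqref{norms} gives $B(u)\ge c|u|^2-C$. So $B(u)>b_0$ implies $B(u)\gtrsim|u|^2$. By \eqref{convex}, for large $\lambda_2$,
\[
\nabla F(u)\cdot u\ge\bigl(c\lambda_2-C(1+\lambda_1)\bigr)|u|^2\ge|u|^2 .
\]
Steps 1, 2 and 4 together prove assertion (1).
\end{proof}

\section{Gradient descent from a random start}\label{S:gd}
We keep the normalization $\av{y^2}=1$ and consider the iteration $u_{k+1}=T(u_k)$, where $T(u)=u-\mu\nabla\mathcal L(u)$.

\begin{thm}\label{gd}
Let $x\ne0$ and assume one of the following:
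\begin{enumerate}
\item[(a)] $\mathcal L=F$, with the assumptions and parameters of Theorem \ref{main};
\item[(b)] $\mathcal L=f$, with $\beta>0$ and $m\ge\alpha n$ for a sufficiently large $\alpha=\alpha(\beta)$.
\end{enumerate}
There is $\mu_0=\mu_0(\alpha,\beta)>0$ such that for each $0<\mu\le\mu_0$ the following holds, with $c,C$ depending only on $(\alpha,\beta,\mu)$. Let $1/m\le s\le m$, let $0<\vartheta<1$, and let $u_0\sim\mathcal N(0,s^2I)$ be independent of the data. With probability at least $1-\vartheta-Ce^{-cm}$,
\[
\dist(u_k,\{\pm x\})\le(m/\vartheta)^Ce^{-ck}\qquad\text{for all }k\ge0 .
\]
\end{thm}

Put $N=m/\vartheta$. Outside an event of probability $O(N^{-2})+Ce^{-cm}$, we have $\min_jy_j\ge N^{-3}$ and $N^{-3}\le|u_0|\le N^3$, and \eqref{norms} holds. By Lemma \ref{smooth}, $\|\nabla^2\mathcal L\|\le L$ for a constant $L\ge1$, and $\nabla^2\mathcal L$ is $N^5$-Lipschitz. We take $\mu_0\le1/(2L)$, so that
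\begin{equation}\label{step}
\tfrac12I\preceq DT\preceq\tfrac32I,\qquad\mathcal L(Tu)\le\mathcal L(u)-\tfrac\mu2|\nabla\mathcal L(u)|^2 .
\end{equation}
Since $|u_k|\le2^kN^3$, it suffices to show that linear convergence sets in within $O(\log N)$ steps. Below we condition on the data.

\subsection{Visits to the saddle region are short}
\begin{lem}\label{visit}
Let $0<\theta,\rho\le1$, let $v$ be a unit vector, and let $U$ be a closed set on which $|u\cdot v|\le\rho$. Suppose that at each point within distance $2\rho$ of $U$, the Hessian of $\mathcal L$ is within $\theta/4$ of a symmetric matrix that has $v$ as an eigenvector with eigenvalue $\le-\theta$ and is positive semidefinite on $v^\perp$. Then there is $C_1=C_1(\mu,\theta)$ such that for each $k\ge0$,
\[
\mathbb P\bigl(u_i\in U\text{ for all }k\le i\le C_1(k+\log N)\bigr)\le2N^{-2}.
\]
\end{lem}
\begin{proof}
Let $\mathcal K=\{av+w:w\perp v,\ |w|\le|a|\}$. Suppose that two points of $U$ differ by $av+w\in\mathcal K$. Then $|a|\le2\rho$, so the segment between them stays within $2\rho$ of $U$. The matrices in the hypothesis form a convex set, so the average of the Hessian over this segment is also within $\theta/4$ of one of them. Hence the images of the two points under $T$ differ by $a^+v+w^+$, with $w^+\perp v$ and
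\[
|a^+|\ge(1+\mu\theta/2)|a|,\qquad|w^+|\le|w|+\mu\theta|a|/2\le|a^+| .
\]
The difference thus stays in $\mathcal K$ and grows geometrically while both trajectories remain in $U$.

We next find initial differences that lie in $\mathcal K$ at time $k$. By \eqref{step}, the matrix $DT^k$ and its inverse have norm at most $2^k$, and $DT^k$ is $4^kN^5$-Lipschitz. Put $r=8^{-k-1}N^{-5}$. Given $\bar u$, let $e$ be the unit vector along $DT^k(\bar u)^{-1}v$. If $u$ and $u+te$ are within $r$ of $\bar u$, their images under $T^k$ differ by an element of $\mathcal K$ with $|a|\ge2^{-k-1}|t|$. If both trajectories then lie in $U$ at times $k,\dots,k+l$, it follows that
\[
|t|\le t_*:=2^{k+2}(1+\mu\theta/2)^{-l}.
\]

Write $u_0=\bar u+s'\xi$, where $s'=rN^{-2}<s$ and the vectors $\bar u\sim\mathcal N(0,(s^2-s'^2)I)$ and $\xi\sim\mathcal N(0,I)$ are independent. We have $\mathbb P(s'|\xi|>r)\le nN^{-4}\le N^{-2}$. Condition on $\bar u$ and on the component of $\xi$ orthogonal to $e$. Consider the values of $\xi\cdot e$ for which $s'|\xi|\le r$ and $u_k,\dots,u_{k+l}\in U$. They form a set of diameter at most $t_*/s'$, and so of probability at most $t_*/s'$. This is at most $N^{-2}$ once $l\ge C(k+\log N)$.
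\end{proof}

\subsection{The penalized model}
\begin{proof}[Proof of Theorem \ref{gd}(a)]
Put $F_k=F(u_k)$ and $d_k=\dist(u_k,\{0,\pm x\})$. The value $F(0)=(\sqrt2-1)^2+\lambda_1\psi(1)$ is a positive constant. The Hessian bound gives $F(u)\lesssim\dist(u,\{\pm x\})^2$ and $|F(u)-F(0)|\lesssim|u|^2$. By \eqref{step} and Theorem \ref{main}(1),
\begin{equation}\label{rec}
F_{k+1}\le F_k-c\,d_k^2\le F_k-c'\min\{F_k,\ |F_k-F(0)|\}.
\end{equation}
Thus $(F_k-F(0))_+$ decays geometrically. With $\rho=N^{-6}$, there is a deterministic $k_0\lesssim\log N$ such that $F_{k_0}\le F(0)+c\rho^2/2$.

By Theorem \ref{main}(3), Lemma \ref{visit} applies to $U=\{|u|\le\rho\}$ with $\theta=1$. So, except with probability $2N^{-2}$, we have $|u_k|>\rho$ for some $k_0\le k\lesssim\log N$. At that time either $d_k\ge\rho$ or $F_k\lesssim\rho^2$. In both cases $F_{k+1}\le F(0)-c\rho^2/2$.

By \eqref{rec}, the gap $F(0)-F_k$ now grows geometrically until $F_k\le F(0)/2$, which takes $O(\log N)$ steps. From then on $F_k$ decays geometrically and $|u_k|\gtrsim1$. Hence $\dist(u_k,\{\pm x\})^2\lesssim d_k^2\lesssim F_k$. The total failure probability is $O(N^{-2})+Ce^{-cm}\le\vartheta+Ce^{-cm}$.
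\end{proof}

\subsection{The unpenalized model}
By homogeneity we may rescale to $|x|=1$. This changes $s$ and $y$ by a bounded factor, which does not affect the arguments above. Let $\bar f=\E f$. We use the following results of \cite{PAM}, numbered as in its arXiv version. The first three hold with high probability when $m/n$ is large enough, with positive constants $d,r,R_1,R_2$ depending only on $\beta$.
\begin{enumerate}
\item[(P1)] (Theorem 3.2) $\nabla f(u)\cdot u\le-d|u|^2$ for $|u|\le R_2$, and $\nabla f(u)\cdot u\ge d|u|^2$ for $|u|\ge R_1$.
\item[(P2)] (Theorem 3.6) $\nabla^2f\succeq dI$ on $\mathcal B=\{u:\dist(u,\{\pm x\})\le r\}$.
\item[(P3)] (Lemma B.7) For a fixed $\epsilon'>0$ and a fixed annulus $0<c\le|u|\le C$, we have $\|\nabla^2f-\nabla^2\bar f\|\le\epsilon'$ on the annulus.
\item[(P4)] (Lemma 3.3 and equation (3.4)) Regard $\bar f$ as a function of $|u|^2>0$ and $t=u\cdot x/|u|$. Then $\partial_t\bar f\ne0$ for $0<|t|<1$, $\partial_{tt}\bar f<0$ at $t=0$, and the second derivative in $|u|^2$ is positive.
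\end{enumerate}

\begin{proof}[Proof of Theorem \ref{gd}(b)]
Take $\mu_0\le d/L^2$ as well. By (P1), $|Tu|\ge(1+\mu d)|u|$ for $|u|\le R_2$, and $|Tu|^2\le(1-\mu d)|u|^2$ for $|u|\ge R_1$. Also $\frac12|u|\le|Tu|\le\frac32|u|$. So from a deterministic time $k_0\lesssim\log N$ on, we have $R_2/2\le|u_k|\le2R_1$.

By (P4), the nonzero critical points of $\bar f$ are $\pm x$ and the points of at most one sphere $\Sigma\subset x^\perp$ centered at $0$. By symmetry and (P4), on $\Sigma$ the Hessian of $\bar f$ has $x$ as an eigenvector with a negative eigenvalue, and it is positive semidefinite on $x^\perp$.

Apply (P3) on an annulus that contains $\{R_2/2\le|u|\le2R_1\}$ and neighborhoods of $\Sigma$ and $\pm x$. Both $\nabla f$ and $\nabla\bar f$ vanish at $x$, so integration along paths in the annulus gives $|\nabla f-\nabla\bar f|\lesssim\epsilon'$ there. Away from the origin, $\bar f$ is a smooth function of $u\cdot x$ and $|u-(u\cdot x)x|$, and this function does not depend on $n$. We can therefore choose constants $\theta$, $\rho$ and then $\epsilon'$, depending only on $\beta$, with two properties:
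\begin{itemize}
\item Lemma \ref{visit} applies to the closed $\rho$-neighborhood $U$ of $\Sigma$, with $v=x$;
\item $|\nabla f|\gtrsim1$ on the part of the annulus outside $U\cup\mathcal B$.
\end{itemize}

The loss is bounded on the annulus. By \eqref{step}, at most $J$ of the iterates $u_k$ with $k\ge k_0$ lie outside $U\cup\mathcal B$, where $J$ is a constant. Put $k_{i+1}=\lceil C_1(k_i+\log N)\rceil+1$. Except with probability $2(J+1)N^{-2}$, each of the windows $[k_i,k_{i+1})$, $0\le i\le J$, contains an iterate outside $U$. One of these iterates must lie in $\mathcal B$, and $k_{J+1}\lesssim\log N$. From then on, by (P2), the distance to $\{\pm x\}$ contracts by the factor $1-\mu d$ at each step.
\end{proof}

\section{The constant $\alpha_*$}\label{S:sharp}
The proof of Theorem \ref{main} uses only directions in the span of $u$ and $x$. It shows in particular that the origin is a nondegenerate saddle of $F$ on every plane through $x$. The next result shows that this property cannot hold below $\alpha_*$, for any Hessian of the form that $\nabla^2f(0)$ and $\nabla^2F(0)$ have. It does not exclude a benign landscape below $\alpha_*$ that arises in another way. Here $|x|=1$ and $y$ is not normalized.

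\begin{prop}
Let $m/n\to\alpha\in(0,\alpha_*)$, and let $\phi$ be a bounded Borel function with $\mathbb P(\phi(Y)\neq0)>0$. Put $H_0=\frac1m\sum_j\phi(y_j)a_ja_j^\top$ and $H=H_0-\lambda I+H_1$, where $\lambda\in\R$ is arbitrary and $H_1$ is symmetric with $\|H_1\|\to0$ in probability. With probability tending to one, $H$ is semidefinite on some plane containing $x$.
\end{prop}
\begin{proof}
Write $\phi$ for $\phi(Y)$. By \cite{SB}, applied to the compression to $x^\perp$, the spectral distribution of $H_0$ converges to a compactly supported law $\varrho$. Let $z_0$ be the left end of its support, and put $V=\alpha^{-1}\int(t-z)^{-1}d\varrho(t)>0$ for $z<z_0$. By \cite[Theorem 4.1]{SC}, $-1/V$ lies outside the support of the law of $\phi$, and
\begin{equation}\label{MP}
zV=\E\frac{V\phi}{1+V\phi}-\frac1\alpha .
\end{equation}
The function $V$ is continuous and increasing, and it tends to $0$ as $z\to-\infty$. Hence $k=1+V\phi>0$ for all $z<z_0$. The inequality $1-1/k\le(k-1)Y^2+(1-Y)^2$ now gives
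\[
z\le\E[\phi Y^2]-(\alpha^{-1}-\alpha_*^{-1})/V .
\]
If $V$ stays bounded as $z\uparrow z_0$, then $z_0<\E[\phi Y^2]$. Otherwise $\phi\ge0$, and \eqref{MP} gives $z_0=0<\E[\phi Y^2]$.

Since $x^\top H_0x\to\E[\phi Y^2]$, with probability tending to one $H$ has three eigenvalues below $x^\top Hx$. The span of their eigenvectors contains a nonzero $e$ orthogonal to $x$ and $Hx$. If $x^\top Hx\le0$, then $H\preceq0$ on the span of $x$ and $e$. If $x^\top Hx>0$, apply the same argument to $-H$.
\end{proof}

\appendix
\section{Auxiliary estimates for Sections \ref{S:land} and \ref{S:gd}}

\begin{proof}[Proof of Lemma \ref{compare}]
We use Gordon's inequality \cite{Gordon} in the following form. Let $X_{iv}$ and $X'_{iv}$ be centered Gaussian arrays with $\E X_{iv}X_{i'v'}\ge\E X'_{iv}X'_{i'v'}$, with equality when $i=i'$. Then for any numbers $\lambda_{iv}$, the variable $\min_i\max_v(X_{iv}-\lambda_{iv})$ stochastically dominates $\min_i\max_v(X'_{iv}-\lambda_{iv})$. This extends to the continuous processes below by approximation with finite index sets.

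We have $y_j=|w_j|/\|w\|$ and $|x|=1/\|w\|$, with $w$ standard Gaussian in $\R^m$. Let $\mathcal G$ be the set of vectors $g$ that satisfy (2). It depends only on $y$. Put $\theta=\eta/5$ and
\[
\mathcal S=\{z\in\R^m:\dist(z,\mathcal G)\ge\sqrt n+5\theta\sqrt m\},
\]
where the distance is Euclidean. Let $\xi\in\R^m$, $\zeta\in x^\perp$ and $g_0\in\R$ be independent standard Gaussians, independent of the data. Let $\bar\xi$ be $\xi$ with its entries clipped at a large constant level. The event
\[
\mathcal E=\bigl\{\,\bigl||x|-1\bigr|\le\eta,\quad|\xi-\bar\xi|\le\theta\sqrt m,\quad|\zeta|\le\sqrt n+\theta\sqrt m,\quad\bar\xi\in\mathcal G\,\bigr\}
\]
has high probability. The first three conditions follow from Bernstein's inequality and Gaussian concentration, and $\av{\bar\xi^6}\le16$ follows from Hoeffding's inequality. The Wasserstein distance between the empirical law of $(|w_j|,\xi_j)$ and the law of $(Y,Z)$ is an $m^{-1/2}$-Lipschitz function of $(w,\xi)$ whose mean tends to zero. So it is at most $\theta$ with high probability. Normalizing and clipping add at most $\bigl|\|w\|-1\bigr|+\theta$ to it.

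Condition on $y$. Let $i=(e,z)$ range over unit vectors $e\perp x$ and $z\in\mathcal S$, and let $v$ range over the unit sphere of $\R^m$. Put
\[
X_{iv}=v\cdot Ae+g_0,\qquad X'_{iv}=v\cdot\xi+e\cdot\zeta,\qquad\lambda_{iv}=v\cdot z .
\]
The covariances differ by $(1-v\cdot v')(1-e\cdot e')$, so Gordon's inequality applies. It shows that $\inf_e\dist(Ae,\mathcal S)+g_0$ stochastically dominates $\dist(\xi,\mathcal S)-|\zeta|$. The latter is at least $3\theta\sqrt m$ on $\mathcal E$, and $g_0\le\theta\sqrt m$ with high probability. Hence with high probability no $Ae$ lies in $\mathcal S$, which proves the lemma.
\end{proof}

\begin{lem}[A Gaussian integral]\label{integral}
For $t\ge0$ and $0<\epsilon\le1/2000$, let
\[
\Gamma(t)=\frac3{4\gamma}\,\E\bigl[(Y+\epsilon)(Z+\tfrac23-\gamma tY)_+^2\bigr].
\]
Then $\Gamma(0)\le0.971$, $\Gamma(1/4)\le0.72$, and $\Gamma(t)\le0.35/t$ for all $t>0$.
\end{lem}
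\begin{proof}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The function $G(s)=\E(Z+s)_+^2=(1+s^2)\Phi(s)+s\varphi(s)$ is log-concave, being a convolution of log-concave functions, and $G'=2(s\Phi+\varphi)$. From $\Phi(2/3)=0.74750\ldots$ and $\varphi(2/3)=0.31944\ldots$ we get $\frac34G(2/3)<0.97$ and $(G'/G)(2/3)>1.26$. Hence $\frac34G(\frac23-r)\le0.97e^{-1.26r}$ for $r\ge0$.

Let $\Lambda(\theta)=\int_0^\infty e^{-\theta y-y^2/2}dy$. Then $\Lambda\le\min(1/\gamma,1/\theta)$ and $-\Lambda'=1-\theta\Lambda$. With $\theta=1.26\gamma t\ge t$, we obtain
\[
\Gamma(t)\le0.97\bigl(1-\theta\Lambda(\theta)+\epsilon\Lambda(\theta)\bigr).
\]
To bound $\Lambda$ from below, put $l=1/\gamma+0.57\theta$ and $\tilde\Lambda=l/(1+\theta l)$. The function $e^{-\theta^2/2}(\tilde\Lambda-\Lambda)$ vanishes at $0$ and at $\infty$, and its derivative is
\[
e^{-\theta^2/2}\;\frac{(1.57-\pi/2)-0.14\,\theta/\gamma+0.2451\,\theta^2}{(1+\theta l)^2}.
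\]
This is first negative and then positive. So $\tilde\Lambda\le\Lambda$, that is, $1-\theta\Lambda\le1/(1+\theta l)$. Therefore
\[
\Gamma(t)\le\frac{0.97}{1+1.26t+0.576t^2}+\epsilon\min(2,1/t).
\]
The three claims follow, the last one because $1+0.576t^2\ge1.517t$.
\end{proof}

\begin{lem}[The end point of a ray]\label{endpoint}
Let $\delta$ be a sufficiently small absolute multiple of $\epsilon$, and let $\eta$ be small. Suppose that $h$ is inward and that $v=x-h$ satisfies $p(v)=1$ and $v\cdot x\ge0$. Then $q(v)\le-c\epsilon$.
\end{lem}
\begin{proof}
In this proof $c$ and $C$ are absolute. Write $h=\kappa x+\sigma e$, take $g$ from Lemma \ref{compare}, and set
\[
d=Ah,\qquad D=\av{yd},\qquad M=1-D,\qquad X=\av{gd}_+/\gamma,\qquad\nu=1-\kappa\ge0 .
\]
The condition $p(v)=1$ means $p(h)=2p(x,h)$, that is,
\begin{equation}\label{onE}
\av{(2yd-d^2)/b}=0 .
\end{equation}
By \eqref{norms} and \eqref{inward}, whose proofs do not involve $\delta$, both $|h|$ and $D$ lie in $[c\epsilon,C]$. Since $h$ is inward, we may replace $d$ by $d_+$ in the averages below at a cost $o(1)$.

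\emph{Step 1: reduction.} We expand \eqref{close} and use $1-1/\alpha\ge2\gamma-1$ to get
\begin{equation}\label{d2}
\av{d^2}\le2\kappa D-\kappa^2+2\sigma\av{gd}-(2\gamma-1)\sigma^2+o(1).
\end{equation}
By the definition of $q$,
\[
q(v)=\delta|v|^2+\av{d^2}-2D+(1-\gamma)(2\kappa-\kappa^2-\sigma^2)+o(1).
\]
Inserting \eqref{d2} and using $2\sigma X-\sigma^2\le X^2$ yields
\begin{equation}\label{qv}
q(v)\le C\delta+\gamma(E+X^2-1)+o(1),\qquad E=\frac{2\nu M-(2-\gamma)\nu^2}\gamma .
\end{equation}

\emph{Step 2: two bounds on $E$.} Maximizing over $\nu\ge0$ gives
\[
E\le\frac{M_+^2}{\gamma(2-\gamma)}\le1.043\,M_+^2 .
\]
Next, $2\sigma gd_+\le d^2+\sigma^2g_+^2$ and $\av{g_+^2}=\frac12+o(1)$. Since $2\gamma-1>\frac12$, \eqref{d2} gives $\kappa^2\le2\kappa D+o(1)$. Thus $M-\nu=\kappa-D\le D+o(1)$. As a concave function of $\nu$, the quantity $E$ lies below its tangent at $\nu=M$. For $M\ge0$ this gives
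\[
E\le M^2+\frac{2(1-\gamma)}\gamma M(M-\nu)\le M^2+0.51MD+o(1).
\]

\emph{Step 3: three bounds on $X$.} For scalars $d,y\ge0$ and $b=y+\epsilon$,
\[
2d(g-\gamma ty)+\frac23\cdot\frac{2yd-d^2}b\le2d\Bigl(g+\frac23-\gamma ty\Bigr)-\frac{2d^2}{3b}\le\frac{3b}2\Bigl(g+\frac23-\gamma ty\Bigr)_+^2 .
\]
We average this and use \eqref{onE} and \eqref{avg}. The result is $X\le tD+\Gamma(t)+o(1)$, uniformly for $t\ge0$ in bounded sets. Take $t=0$, $t=1/4$ and $t=\sqrt{0.35/D}$. By Lemma \ref{integral}, up to errors $o(1)$,
\[
X\le0.971,\qquad X\le0.97-M/4,\qquad X^2\le1.4D .
\]

\emph{Step 4: conclusion.} Up to errors $o(1)$, Steps 2 and 3 give
\[
E+X^2\le
\begin{cases}
0.971^2\le0.99,& M\le0,\\
1.043M^2+(0.97-M/4)^2\le0.99,& 0\le M\le0.5,\\
1.043M^2+1.4(1-M)\le0.99,& 0.5\le M\le0.9,\\
1+D(0.4-0.49M)\le1-0.04D,& 0.9\le M\le1 .
\end{cases}
\]
The two middle expressions are convex in $M$, so it is enough to check the end points of their ranges. Since $D\ge c\epsilon$, \eqref{qv} becomes $q(v)\le C\delta-c\epsilon+o(1)$, and the lemma follows.
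\end{proof}

\begin{lem}[Derivative bounds]\label{smooth}
Assume \eqref{norms} and $y_{\min}=\min_jy_j>0$. Then $f$, $W$ and $B$ are smooth. Their Hessians are $O(1)$ on $\R^n$ and are Lipschitz with constant $O(m^{3/2}/y_{\min})$.
\end{lem}
\begin{proof}
Let $|h|=1$ and $z=Ah$, so that $\av{z^2}\le4$ and $|z_j|\le2\sqrt m$. Note that $y_{\min}\le1$. The claims for $B$ follow from $\psi(|t|-y)=\psi(t-y)+\psi(-t-y)$ and the bounds on $\psi''$ and $\psi'''$. For $W$, \eqref{norms} gives $\Delta\gtrsim1+|u|^2$, so $R$ and its first three derivatives are bounded.

The $j$-th summand of $f$ is a quadratic polynomial minus $2N_1N_2$, where $N_1$ and $N_2$ are the two square roots in \eqref{pam}. Each is the Euclidean norm of an affine function of $u$. Hence for $1\le k\le3$,
\[
|\partial_h^kN_1|\lesssim(1+|z_j|)^kN_1^{1-k},\qquad|\partial_h^kN_2|\lesssim N_2^{1-k}.
\]
Moreover $N_1,N_2\ge y_j$ and $N_2/N_1\le\sqrt2$, and $N_1/N_2\lesssim1+|a_j\cdot u|/|u|$ for $u\ne0$. The Leibniz rule gives
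\[
|\partial_h^2(N_1N_2)|\lesssim1+z_j^2+|a_j\cdot u|/|u|,\qquad|\partial_h^3(N_1N_2)|\lesssim m^{3/2}/y_j .
\]
We average over $j$ and use \eqref{norms}. The case $u=0$ follows by continuity.
\end{proof}

\end{document}
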